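# Predictive power of principal components without the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a single-index model with a randomly oriented index, a higher-ranking principal component is more strongly correlated with the response than a lower-ranking one with a probability given by an arctangent law (Artemiou and Li, 2013). That law rests on the linearity condition, which essentially requires an elliptical predictor. In this paper we determine what remains when the standardized predictor has an arbitrary distribution, oriented at random. The arctangent law becomes an upper bound, and the tendency can be reversed. However, the probability is at least one half for every monotone link if the predictor is centrally symmetric, and it exceeds one half for every predictor under links such as the logistic and the probit. We find the sharp range of the probability in every dimension and for every spectrum. We also show that under a monotone link the expected explained variances are always ordered as the eigenvalues are.

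*Key words and phrases.* Convexity; Linearity condition; Monotone link; Permutation invariance; Principal component regression; Single-index model.

## 1 Introduction

The principal components of a predictor $X\in\mathbb R^p$ are computed without reference to the response $Y$, so their use in regression calls for an explanation (Jolliffe, 1982). Following a conjecture of Li (2007), Artemiou and Li (2009) and Ni (2011) gave one for linear regression. Let $\lambda_i>\lambda_j$ be the variances of the $i$th and $j$th components. If the regression coefficient has no preferred direction, then the $i$th component has the larger squared correlation with $Y$ with probability

$$\tfrac12+\delta=(2/\pi)\arctan[(\lambda_i/\lambda_j)^{1/2}].\tag{1}$$

Artemiou and Li (2013) proved the same formula for the single-index model $E(Y|X)=f(\beta^\top X)$, with any link $f$, provided that $E(X|\beta^\top X)$ is linear in $\beta^\top X$.

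This linearity condition is a strong requirement here. A spherically distributed $\beta$ imposes it in almost every direction, and linearity in all directions characterizes elliptical distributions (Eaton, 1986). Is the advantage of the leading components in a nonlinear regression, then, only a property of elliptical predictors? How much of it survives if the predictor is discrete, clustered, skewed or heavy-tailed?

We answer this question for predictors whose shape is arbitrary but is not aligned in advance with the principal axes. The probability never exceeds (1), and its best lower bound is

* $\frac12-\delta_0$ for arbitrary links;
* $\frac12-\delta_0/2$ for monotone links;
* $\frac12$ for monotone links, when either the predictor is centrally symmetric or $f-f(0)$ is odd.

Here $\delta_0\in(0,\delta]$ is an explicit constant. It equals $\delta$ when $p=2$, and is $O(1/p)$ when $\lambda_1/\lambda_p$ is bounded. The last two bounds come from a geometric fact: for a monotone link, the set of index directions on which least squares performs badly can be no larger than a cap, or in the symmetric case a zone, of the sphere.

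Section 2 reviews earlier work. Section 3 proves the three bounds, and Section 4 shows that they are sharp. Section 5 treats the expected explained variance. Section 6 replaces rotation invariance of the shape by permutation invariance, and Section 7 contains a short discussion.

## 2 Overview of previous results

Write $\Sigma=\operatorname{var}(X)=V\Lambda V^\top$, where $V=(v_1,\dots,v_p)$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Under the linearity condition, the least squares slope $\Sigma^{-1}\operatorname{cov}(X,Y)$ is proportional to $\beta$ (see Li and Duan, 1989). If it is nonzero, then

$$\frac{\operatorname{corr}^2(Y,v_i^\top X)}{\operatorname{corr}^2(Y,v_j^\top X)}=\frac{\lambda_i(v_i^\top\beta)^2}{\lambda_j(v_j^\top\beta)^2}.\tag{2}$$

Artemiou and Li (2013) showed that $V^\top\beta$ is spherically symmetric when $\beta$ and $\Sigma$ are independent and one of them is rotation invariant. The ratio $v_j^\top\beta/v_i^\top\beta$ is then Cauchy, which gives (1). Without linearity, (2) fails, and its left side depends on the link and on the whole distribution of $X$.

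Later work has treated Hilbert-space predictors (Jones and Artemiou, 2020) and mutual information in Gaussian settings (Artemiou, 2021). The single-index results there retain the linearity condition. Jones, Artemiou and Li (2020) and Jones and Artemiou (2021) obtained model-free results for kernel principal components. These place the regression function in the feature space, which for ordinary principal components means a linear regression.

Departures from linearity have been studied for other purposes. Duan and Li (1991) bounded the bias of the least squares direction by a measure of the nonlinearity of $E(X|\beta^\top X)$. Hall and Li (1993) gave conditions under which this nonlinearity is small for most $\beta$ as $p\to\infty$. Our results hold for each fixed $p$ and do not require the nonlinearity to be small.

## 3 Predictive power of PCA for an arbitrary predictor

Let $p\ge2$, let $\lambda_1>\dots>\lambda_p>0$ be nonrandom, and fix $i<j$. Let $Z$ be any random vector with $E(Z)=0$ and $\operatorname{var}(Z)=I_p$. We take

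$$X=V\Lambda^{1/2}UZ,$$

where $V$ and $U$ are orthogonal matrices and $\Theta=(\beta,V,U)$ is independent of $Z$. Given $\Theta$, the predictor has covariance matrix $\Sigma=V\Lambda V^\top$, and its standardized principal components are the entries of $UZ$. Thus $Z$ describes the shape of the predictor, and $U$ orients that shape relative to the principal axes. The model is

$$E(Y|X,\Theta)=f(\beta^\top X/\tau),\tag{3}$$

where $f$ is a fixed Borel function and the scale $\tau$ is specified as follows.

**Assumption 1** *The vector $\gamma=V^\top\beta$ is spherically symmetric, almost surely nonzero, and independent of $U$. Moreover, either*

1. *the index is standardized, that is, $\tau=(\beta^\top\Sigma\beta)^{1/2}$; or*
2. *$\tau=1$, and $\gamma$ has a density that is a nonincreasing function of $\|\gamma\|$.*

**Assumption 2** *The matrix $U$ is uniformly distributed on the orthogonal group.*

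For example, both assumptions hold if $X=\Sigma^{1/2}Z$, where $V$ is uniform and $\beta\sim N(0,I_p)$ is independent of $V$; here $U=V^\top$. If $Z$ is spherical, then $U$ has no effect and we recover the elliptical case.

Throughout we assume that $Ef^2(u^\top Z)<\infty$ for all $u\in\mathbb R^p$, and that $\operatorname{var}(Y|\Theta)<\infty$ and $\operatorname{cov}(X,Y|\Theta)\ne0$ almost surely. The variance explained by linear regression on the $l$th component is

$$\eta_l=\operatorname{var}(Y|\Theta)\operatorname{corr}^2(Y,v_l^\top X|\Theta).$$

We study

$$P_{ij}=P(\eta_i>\eta_j)+\tfrac12P(\eta_i=\eta_j).$$

Under Assumptions 1 and 2, ties will be seen to have probability zero.

Put

$$w=\Lambda^{1/2}\gamma/\tau,\qquad s=\|w\|,\qquad x=w/s,\qquad u=U^\top w,$$

so that the index in (3) is $u^\top Z$. Define

$$c(u)=E[Zf(u^\top Z)],\qquad r(u)=\frac{u^\top c(u)}{\|u\|\,\|c(u)\|},$$

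where the expectation is over $Z$ alone. The number $r(u)$ is the correlation between the true index and the least squares index; the linearity condition forces $r^2=1$. We have $\eta_l=(Uc(u))_l^2$. Hence, with $D(y)=\operatorname{sgn}(y_i^2-y_j^2)$,

$$2P_{ij}-1=E\,D(Uc(u)).\tag{4}$$

In this notation, (1) says that $ED(x)=2\delta$.

Let $\sigma$ be the uniform distribution on the unit sphere, and let $T$ be the matrix that interchanges coordinates $i$ and $j$. The first lemma is a transposition argument of the kind used by Hollander, Proschan and Sethuraman (1977).

**Lemma 1** *Under Assumption 1, the law of $x$ given $s$ is absolutely continuous with respect to $\sigma$. There is a function $k_s\ge0$, invariant under $T$ and under sign changes of the coordinates, such that*

$$E[\varphi(x)|s]=\int D\varphi\,k_s\,d\sigma$$

*for every bounded measurable $\varphi$ with $\varphi\circ T=-\varphi$. In particular, $E\int k_s\,d\sigma=2\delta$.*

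Proof. Given $s$, the vector $x$ has a density $q_s(x)=h_s(x^\top\Lambda^{-1}x)$ with $h_s$ nonincreasing. In case 2 of Assumption 1 this follows from polar coordinates. In case 1 we have $s=1$, and $x$ is distributed as the direction of a $N(0,\Lambda)$ vector, so $h_1(t)\propto t^{-p/2}$. Since

$$x^\top\Lambda^{-1}x-(Tx)^\top\Lambda^{-1}(Tx)=(x_i^2-x_j^2)(\lambda_i^{-1}-\lambda_j^{-1}),$$

we have $q_s-q_s\circ T=2Dk_s$, where $k_s=\frac12|q_s-q_s\circ T|$. Now use $\int\varphi q_s\,d\sigma=\frac12\int\varphi(q_s-q_s\circ T)\,d\sigma$. The last assertion is the case $\varphi=D$. □

Given $w$, let $\xi$ be uniformly distributed on the unit vectors orthogonal to $x$, and define

$$\Psi_s(\rho)=E\big[D\big(\rho x+(1-\rho^2)^{1/2}\xi\big)\,\big|\,s\big],\qquad -1\le\rho\le1 .$$

The next lemma shows that the link and the shape affect $P_{ij}$ only through $r$.

**Lemma 2** *Under Assumptions 1 and 2, $u/s$ has law $\sigma$ and is independent of $w$. Given $(w,u)$, the vector $Uc(u)/\|c(u)\|$ is distributed as $r(u)x+(1-r^2(u))^{1/2}\xi$. Consequently*

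$$2P_{ij}-1=E\int\Psi_s(r(sy))\,\sigma(dy).\tag{5}$$

Proof. Condition on $w$. Then $U$ is still uniform, so $u/s=U^\top x$ has law $\sigma$. Let $Q$ be independent of $U$ and uniform on the group of orthogonal matrices that fix $x$. Replacing $U$ by $QU$ changes neither its law nor the vector $u$. So, given $u$, the part of $Uc(u)$ orthogonal to $x$ has a uniform direction. Finally, $x^\top Uc(u)=r(u)\|c(u)\|$, and (5) follows from (4). □

We shall use the orthonormal coordinates

$$a(y)=(y_i+y_j)/\sqrt2,\qquad b(y)=(y_i-y_j)/\sqrt2,$$

in which $D=\operatorname{sgn}(ab)$.

**Lemma 3** *The function $\Psi_s$ is even, continuous, and nondecreasing on $[0,1]$. Moreover,*

$$\int\Psi_s(y_1)\,\sigma(dy)=0.\tag{6}$$

Proof. Evenness holds because $D$ is even and $\xi$ is symmetric. If $x$ were uniform, then $\rho x+(1-\rho^2)^{1/2}\xi$ would be uniform too. By absolute continuity, for each $\rho$ this vector almost surely avoids the set $\{D=0\}$. This gives the absence of ties and, by bounded convergence, the continuity of $\Psi_s$. If $\rho$ is drawn independently from the law of $y_1$ under $\sigma$, then the same vector is uniform given $x$. Since $\int D\,d\sigma=0$, we obtain (6).

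To prove monotonicity, fix $x$ with $D(x)\ne0$. For $0\le\rho<1$ put

$$t=\rho/(1-\rho^2)^{1/2},\qquad A=-a(\xi)/a(x),\qquad B=-b(\xi)/b(x).$$

Then

$$D\big(\rho x+(1-\rho^2)^{1/2}\xi\big)=D(x)\operatorname{sgn}(t-A)\operatorname{sgn}(t-B).$$

Let $m(t,x)=P(\min(A,B)\le t<\max(A,B))$, the probability being over $\xi$. Replacing $(x,\xi)$ by $(Tx,T\xi)$ leaves $A$ and $B$ unchanged, so $m(t,Tx)=m(t,x)$. By Lemma 1,

$$\Psi_s(\rho)=\int[1-2m(t,x)]\,k_s(x)\,\sigma(dx).$$

It suffices to show that $m(t,x)$ is nonincreasing in $t\ge0$. For $0\le t_1<t_2$ and $J=(t_1,t_2]$,

$$\begin{aligned}m(t_1,x)-m(t_2,x)&=P(\max(A,B)\in J)-P(\min(A,B)\in J)\\&=E[1_J(A)\operatorname{sgn}(A-B)]+E[1_J(B)\operatorname{sgn}(B-A)].\end{aligned}\tag{7}$$

Projecting the coefficient vectors onto $x^\perp$, write $A=\alpha_1^\top\xi$ and $B=\alpha_2^\top\xi$ with $\alpha_1,\alpha_2\perp x$. Then

$$\alpha_1^\top\alpha_2=\frac{0-a(x)b(x)}{a(x)b(x)}=-1.$$

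Hence $\alpha_2=-\kappa\alpha_1+\alpha_3$, where $\kappa>0$ and $\alpha_3$ is orthogonal to $\alpha_1$ and $x$. Put $\zeta=\alpha_3^\top\xi$. By reflection along $\alpha_3$, or trivially if $\alpha_3=0$, the pairs $(A,\zeta)$ and $(A,-\zeta)$ have the same law. The first expectation in (7) therefore equals

$$\tfrac12E\big[1_J(A)\{\operatorname{sgn}((1+\kappa)A-\zeta)+\operatorname{sgn}((1+\kappa)A+\zeta)\}\big].$$

This is nonnegative because $J\subset(0,\infty)$. The second expectation is handled in the same way. □

We have $E\Psi_s(1)=2\delta$. Define $\delta_0$ by $E\Psi_s(0)=-2\delta_0$.

**Lemma 4** *With $x$ distributed as the direction of a $N(0,\Lambda)$ vector, and with $\arctan(\pm\infty)=\pm\pi/2$,*

$$\delta_0=\frac1\pi E\arctan\frac{x_i^2-x_j^2}{2(1-x_i^2-x_j^2)^{1/2}}.$$

*In particular, $\delta_0=\delta$ for $p=2$, and in general*

$$0<\delta_0\le\min\Big\{\delta,\ \frac{\lambda_i-\lambda_j}{2(p+2)\lambda_p}\Big\}.$$

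Proof. Given $x$, we can represent $\xi$ as the direction of a $N(0,I_p-xx^\top)$ vector. Write $a=a(x)$ and $b=b(x)$. Sheppard's formula for the signs of a normal pair gives

$$E[D(\xi)|x]=-\frac2\pi\arcsin\frac{ab}{[(1-a^2)(1-b^2)]^{1/2}}=-\frac2\pi\arctan\frac{ab}{(1-a^2-b^2)^{1/2}},$$

which proves the formula. The last arctangent has the sign of $D(x)$. With $d=|x_i^2-x_j^2|$, its absolute value is at most $\arcsin[d/(2-d)]\le\pi d/2$. Lemma 1 now gives $0<\delta_0\le\frac12E(x_i^2-x_j^2)\le\delta$. Finally, applying $1/z=\int_0^\infty e^{-tz}dt$ to the squared length of the normal vector,

$$E(x_i^2-x_j^2)=\int_0^\infty\frac{(\lambda_i-\lambda_j)\prod_l(1+2t\lambda_l)^{-1/2}}{(1+2t\lambda_i)(1+2t\lambda_j)}\,dt\le\frac{\lambda_i-\lambda_j}{(p+2)\lambda_p}.\qquad\square$$

It remains to control the distribution of $r$. For nondecreasing $f$, let

$$F(t)=\int_0^t[f(z)-f(0)]\,dz,\qquad G(u)=EF(u^\top Z).$$

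This potential is familiar from generalized linear models and from the matching loss of Auer, Herbster and Warmuth (1996). Since $0\le F(t)\le t[f(t)-f(0)]$, the convex function $G$ is finite, and $G\ge G(0)=0$. Since $f(t)-f(0)$ is a subgradient of $F$ at $t$, and $E(Z)=0$,

$$G(u')\ge G(u)+c(u)^\top(u'-u)\quad\text{for all }u,u'.\tag{8}$$

If $f-f(0)$ is odd, then $G$ is even. If $f$ is strictly increasing, then $G$ is strictly convex, because $\operatorname{var}(Z)$ is nonsingular.

The following lemma is the key step. In the even case it says that $r$ is stochastically at least as large as the absolute correlation achieved by guessing a fixed direction.

**Lemma 5** *Let $f$ be nondecreasing, and let $s>0$ be such that $c(sy)\ne0$ for $\sigma$-almost all $y$. Then $r(sy)\ge0$ wherever it is defined, and for $0\le t\le1$,*

$$\sigma\{y:r(sy)\le t\}\le\sigma\{y:y_1\le t\}.\tag{9}$$

*If $G$ is even, then*

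$$\sigma\{y:r(sy)\le t\}\le\sigma\{y:|y_1|\le t\}.\tag{10}$$

*If in addition $f$ is strictly increasing, then (10) is strict for $0<t<1$.*

Proof. Taking $u'=0$ in (8) gives $r\ge0$. Let $\mathcal A$ be the set of unit vectors $y$ with $c(sy)\ne0$ and $r(sy)\le t$. We may assume that $\mathcal A$ is nonempty. Let $L=\sup_{y\in\mathcal A}G(sy)$. Choose $y^{(m)}\in\mathcal A$ with $G(sy^{(m)})\uparrow L$, taking a constant sequence if the supremum is attained. The sets

$$K_m=\{y\in\mathbb R^p:G(sy)\le G(sy^{(m)})\}$$

increase, and their union contains $\mathcal A$. Let $n_m$ be the unit vector in the direction of $c(sy^{(m)})$. By (8), every $y\in K_m$ satisfies

$$n_m^\top y\le n_m^\top y^{(m)}=r(sy^{(m)})\le t.$$

Hence $\sigma(K_m)\le\sigma\{y_1\le t\}$. If $G$ is even, then $K_m=-K_m$, so $K_m\subset\{|n_m^\top y|\le t\}$. Letting $m\to\infty$ proves (9) and (10).

Now suppose that $G$ is even and strictly convex. Then $L>0$. Let $K=\{y\in\mathbb R^p:G(sy)\le L\}$, and let $n$ be a limit point of $(n_m)$. If $y\in K$ and $0<\theta<1$, then $G(s\theta y)<L$, so $\theta y\in K_m$ for all large $m$. It follows that

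$$\mathcal A\subset K\subset\{|n^\top y|\le t\}.$$

The hyperplane $\{n^\top y=t\}$ contains at most one point of $K$, since the midpoint of two such points would be interior to $K$. For $0<t<1$ it contains at least two unit vectors. One of them has a neighborhood disjoint from the closed set $K$, and this neighborhood meets the zone $\{|n^\top y|\le t\}$ in a set of positive $\sigma$-measure. Thus (10) is strict. □

We can now prove the main result.

**Theorem 1** *Suppose that (3) and Assumptions 1 and 2 hold.*

1. *For every $f$ and every $Z$,*
$$\tfrac12-\delta_0\le P_{ij}\le(2/\pi)\arctan[(\lambda_i/\lambda_j)^{1/2}].$$
2. *If $f$ is monotone, then $P_{ij}\ge\frac12-\delta_0/2$.*
3. *We have $P_{ij}\ge\frac12$ under either of the following conditions:*

   *(a) $f$ is monotone and $f-f(0)$ is odd;*

   *(b) $Z$ and $-Z$ have the same law, and $f(t)-f(-t)$ is monotone.*

   *If the monotonicity in (a) or (b) is strict, then $P_{ij}>\frac12$.*

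Proof. By Lemma 3, $\Psi_s(0)\le\Psi_s(\rho)\le\Psi_s(1)$ for all $\rho$. Substituting in (5) proves part 1.

For the other parts, changing the sign of $Y$ allows us to read "monotone" as "nondecreasing". By (9), $r(sy)$ is stochastically at least as large as $\max(y_1,0)$. By Lemma 3,

$$\int\Psi_s(r(sy))\,\sigma(dy)\ge\int\Psi_s(\max(y_1,0))\,\sigma(dy)=\tfrac12\Psi_s(0).$$

Together with (5), this proves part 2.

Under (b), replacing $f$ by its odd part leaves $c$ unchanged. So it is enough to prove part 3 under (a), where $G$ is even. By (6) and Fubini's theorem,

$$\int\Psi_s(r(sy))\,\sigma(dy)=\int_0^1\big[\sigma\{|y_1|\le t\}-\sigma\{r(sy)\le t\}\big]\,d\Psi_s(t).$$

The right side is nonnegative by (10) and Lemma 3. For strictly increasing $f$ the integrand is positive on $(0,1)$. The measure $d\Psi_s$ has no atoms, and its expected mass is $2\delta+2\delta_0>0$. Hence $P_{ij}>\frac12$. □

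Condition (a) covers logistic and probit regression, with no restriction on the shape of the predictor. Condition (b) covers all monotone links, and also nonmonotone links such as $t+t^2$.

The theorem extends to sufficient dimension reduction for the conditional distribution.

**Corollary 1** *Suppose that Assumptions 1 and 2 hold and that $Z$ is centrally symmetric. Suppose that the law of $Y$ given $(X,\Theta)$ is $\mu_{\beta^\top X/\tau}$, where $(\mu_t)$ is a fixed, stochastically increasing family. Let $g$ be bounded and monotone, with $\operatorname{cov}(X,g(Y)|\Theta)\ne0$ almost surely. Then*

$$\tfrac12\le P\big(\operatorname{corr}^2(g(Y),v_i^\top X|\Theta)>\operatorname{corr}^2(g(Y),v_j^\top X|\Theta)\big)\le\tfrac12+\delta .$$

Proof. The response $g(Y)$ satisfies (3) with the monotone link $f(t)=\int g\,d\mu_t$. □

## 4 Sharpness of the inequalities

The next lemma shows that, for a bounded link, the moment conditions on $Z$ leave great freedom in the direction of $c$.

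**Lemma 6** *Let $f$ be bounded and continuous, with $f(0)=0$. Given finitely many vectors $z_k$ and weights $\omega_k>0$, put*

$$c_0(u)=\sum_k\omega_kz_kf(u^\top z_k).$$

*There are finitely supported vectors $Z_\epsilon$, with mean $0$ and covariance matrix $I_p$, such that*

$$\epsilon^{-1}E[Z_\epsilon f(u^\top Z_\epsilon)]\to c_0(u)\quad\text{for every }u\text{, as }\epsilon\downarrow0.$$

*If the weighted set $\{z_k\}$ is centrally symmetric, so is $Z_\epsilon$.*

Proof. Let $Z'$ equal $z_k$ with probability $\epsilon\omega_k$, and let it equal $-\epsilon\sum\omega_kz_k/(1-\epsilon\sum\omega_k)$ otherwise. Then

$$E(Z')=0,\qquad\operatorname{var}(Z')=O(\epsilon),\qquad E[Z'f(u^\top Z')]=\epsilon c_0(u)+o(\epsilon).$$

For small $\epsilon$ the matrix $\Gamma=\epsilon^{-4}[I_p-(1-\epsilon^4)\operatorname{var}(Z')]$ is positive definite. Let $W$ be uniform on the $2p$ points $\pm\sqrt p\,\Gamma^{1/2}e_l$, where $e_1,\dots,e_p$ is the standard basis. Let $Z_\epsilon$ be the mixture of $W$ and $Z'$ with weights $\epsilon^4$ and $1-\epsilon^4$. It has the required moments. Since $\|W\|\le\sqrt p\,\epsilon^{-2}$ and $f$ is bounded, $W$ contributes only $O(\epsilon^2)$ to $E[Z_\epsilon f(u^\top Z_\epsilon)]$. □

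**Theorem 2** *Fix $p$, $\Lambda$, $i<j$, and any scale $\tau$ and law of $\Theta$ satisfying Assumptions 1 and 2. In each of the three parts of Theorem 1, every number greater than the stated lower bound and at most $\frac12+\delta$ equals $P_{ij}$ for some $Z$ and some bounded continuous $f$ satisfying the hypotheses of that part.*

Proof. Each link below satisfies $f(0)=0$ and $tf(t)\ge0$, with strict inequality for $t>0$. For $u\ne0$ the variable $u^\top Z$ is positive with positive probability. Hence $u^\top c(u)>0$ for every admissible $Z$.

We first approach the lower bounds. Let $r_0$ be defined from $c_0$ as $r$ is from $c$. By Lemma 6 and bounded convergence, we can approach the value given by (5) with $r_0$ in place of $r$, provided that $r_0(sy)$ is defined for almost every $y$.

For part 3, take $f=\tanh$ and the points $\pm e_1$ with equal weights. Then $r_0(sy)=|y_1|$, and (6) gives the value $\frac12$.

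For the other two parts, let

$$z_k=(\cos(k\pi/N),\sin(k\pi/N),0,\dots,0)^\top .$$

For part 2, take $f(t)=\min\{\max(t,0),1\}$ and the points $z_0,\dots,z_N$ with weights $\omega^k$. Suppose that $y_1\ne0$. Since $z_0=e_1=-z_N$, there is a first index $k$ with $y^\top z_k>0$. As $\omega\downarrow0$, the direction of $c_0(sy)$ tends to this $z_k$, so $r_0(sy)\to y^\top z_k$. If $y_1>0$, the limit is $y_1$. If $y_1<0$, then $k\ge1$ and

$$0<y^\top z_k\le y^\top(z_k-z_{k-1})\le\pi/N.$$

Letting next $N\to\infty$, we obtain $\max(y_1,0)$, which gives the value $\frac12-\delta_0/2$.

For part 1, take $f(t)=te^{-Mt^2}$ and the points $\pm z_0,\dots,\pm z_{N-1}$ with equal weights. For almost every $y$, the numbers $|y^\top z_k|$, $0\le k<N$, are positive and distinct. As $M\to\infty$, the pair of points with the smallest of these numbers dominates $c_0(sy)$. Thus

$$r_0(sy)\to\min_k|y^\top z_k|\le\pi/N.$$

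Letting $N\to\infty$ gives the value $\frac12-\delta_0$.

Finally, mix any of these laws of $Z$ with $N(0,I_p)$. This preserves the moments and any central symmetry. The vector $c(u)$ is affine in the mixing proportion and never vanishes, so $P_{ij}$ varies continuously by (5). For normal $Z$ we have $r=1$ and $P_{ij}=\frac12+\delta$. All intermediate values are therefore attained. □

Reversal does not require heavy tails. Let $p=2$, let $Z$ be uniform on $\{-1,1\}^2$, standardize the index, and take

$$f(t)=t(t^2-1)(2-t^2).$$

With $t_\pm=u_1\pm u_2$ we have $t_+^2+t_-^2=2$, so

$$2u^\top c(u)=t_+f(t_+)+t_-f(t_-)=t_+^2t_-^2(t_+^2+t_-^2-2)=0.$$

Meanwhile $2\|c(u)\|^2=f^2(t_+)+f^2(t_-)>0$ almost surely. Hence $r=0$, and

$$P_{12}=(2/\pi)\arctan[(\lambda_2/\lambda_1)^{1/2}].$$

This is (1) with the two components interchanged.

Lemma 6 also shows that some assumption on $U$ is necessary. If $U=I_p$, then the points $\pm e_j$ and the link $\tanh$ make $P_{ij}$ arbitrarily close to zero.

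## 5 Predictive power of PCA in expectation

By Theorem 2, an asymmetric predictor can make $P_{ij}<\frac12$ even when the link is monotone. No such reversal occurs for the expected explained variance.

**Theorem 3** *Suppose that (3) and Assumptions 1 and 2 hold, that $f$ is monotone, and that $E(Y^2)<\infty$. Then, for every $Z$,*

$$E(\eta_1)\ge E(\eta_2)\ge\dots\ge E(\eta_p).$$

Proof. We may take $f$ nondecreasing. Given $x$, the vector $\xi$ has mean zero, and $E(\xi_l^2|x)=(1-x_l^2)/(p-1)$. With $y=u/s$, Lemma 2 gives

$$E(\eta_i-\eta_j|w,u)=\frac{x_i^2-x_j^2}{p-1}\,\big[p\,(y^\top c(sy))^2-\|c(sy)\|^2\big].$$

Given $s$, the vectors $x$ and $y$ are independent, and $E(x_i^2-x_j^2|s)\ge0$ by Lemma 1. So it suffices to prove, for almost every value of $s$, that

$$\int\|c(sy)\|^2\,\sigma(dy)\le p\int(y^\top c(sy))^2\,\sigma(dy).\tag{11}$$

Suppose first that $f$ has a bounded continuous derivative. Then $g(y)=G(sy)$ is convex and twice continuously differentiable, with $\nabla g(y)=sc(sy)$. Write $g_r=y^\top\nabla g$, and let $\nabla_S$ and $\Delta_S$ be the gradient and Laplacian on the unit sphere. By (8), $0\le g\le g_r$. Also, $\Delta_Sg+(p-1)g_r$ is the trace of the Hessian of $g$ on $y^\perp$, and so is nonnegative. Green's formula yields

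$$\int\|\nabla_Sg\|^2d\sigma=-\int g\,\Delta_Sg\,d\sigma\le(p-1)\int g\,g_r\,d\sigma\le(p-1)\int g_r^2\,d\sigma .$$

Adding $\int g_r^2\,d\sigma$ to both ends gives (11).

In general, let $\nu_s$ be the law of $sy^\top Z$, with $y\sim\sigma$ independent of $Z$. Since $E(Y^2)<\infty$, we have $f\in L^2(\nu_s)$ for almost every value of $s$. By Bessel's inequality, the linear map $f\mapsto c(s\,\cdot)$ is a contraction from $L^2(\nu_s)$ to $L^2(\sigma;\mathbb R^p)$.

Moreover, $f$ is an $L^2(\nu_s)$ limit of nondecreasing functions with bounded continuous derivatives. To see this, truncate $f$ and approximate it uniformly by a constant plus a positive combination of indicators of upper half-lines. Each such indicator is a bounded pointwise limit of functions of the required kind. Hence (11) passes to the limit. □

When $g$ is the support function of a convex body, the gradient inequality in this proof is the classical fact that the second intrinsic volume is nonnegative; see Groemer (1996).

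## 6 Inequalities under permutation invariance

A uniform rotation mixes the coordinates of $Z$, and so does not describe, for instance, independent non-normal principal components. We now ask only that the ranks be assigned to the standardized components at random.

**Assumption 3** *For every permutation matrix $\Pi$, the matrices $\Pi U$ and $U$ have the same law.*

This is weaker than Assumption 2. It holds when $U$ is a uniformly chosen permutation matrix.

**Theorem 4** *Suppose that (3) and Assumptions 1 and 3 hold, and let $S=UZ$.*

1. *For every $f$ and every $Z$, we have $\frac12-\delta\le P_{ij}\le\frac12+\delta$.*
2. *If $f$ is monotone, then $P_{ij}\ge\frac12-\delta/2$. In particular, $P_{ij}>\frac14$.*
3. *If $f$ is monotone, and each $S_l$ has mean zero given $U$ and the other entries of $S$, then $P_{ij}\ge\frac12$.*
4. *If $f$ is strictly monotone, and the law of $S$ given $U$ is invariant under permutations and sign changes, then $P_{ij}=\frac12+\delta$.*

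Proof. Put $c_U(w)=Uc(U^\top w)$. Since $c_{TU}(w)=Tc_U(Tw)$ and $TU$ is distributed as $U$, the function $x\mapsto E\,D(c_U(sx))$, for fixed $s$, changes sign under $T$. By (4) and Lemma 1,

$$2P_{ij}-1=E\int D(x)D(c_U(sx))\,k_s(x)\,\sigma(dx),\tag{12}$$

where the expectation is over $s$ and $U$. As $E\int k_s\,d\sigma=2\delta$, this proves part 1.

Now take $f$ nondecreasing, fix $s$ and $U$, and put $H(w)=G(U^\top w)$. The two reflections that change the sign of $a$ or of $b$ preserve $\sigma$ and $k_s$. They carry almost every point $w=sx$ to the corners of a nondegenerate rectangle. In (12) we may therefore average over the four corners. At a corner $w$ we have $D(w)D(c_U(w))=\chi_a\chi_b$, where

$$\chi_a=\operatorname{sgn}[a(w)a(c_U(w))],\qquad\chi_b=\operatorname{sgn}[b(w)b(c_U(w))].$$

If $w'$ is the corner obtained from $w$ by changing the sign of $a$, then (8) gives

$$H(w')\ge H(w)-2a(w)a(c_U(w)).\tag{13}$$

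The same holds with $b$ in place of $a$.

For part 2, consider a corner at which $H$ is largest. By (13), both $\chi_a$ and $\chi_b$ are nonnegative there. If both equal $1$, the four products sum to at least $-2$. If one is zero, then (13) shows that a neighboring corner also maximizes $H$. Two of the products are then nonnegative, and the sum is again at least $-2$. So the average is at least $-\frac12$, and (12) gives $2P_{ij}-1\ge-\delta$.

For part 3, the hypothesis gives, for fixed $w$ and $U$,

$$w_l\,(c_U(w))_l=E\big[w_lS_l\{f(w^\top S)-f(w^\top S-w_lS_l)\}\big]\ge0 .$$

Suppose that $|a(w)|>|b(w)|$. At every corner, $w_i$ and $w_j$ then have the sign of $a(w)$. Thus either $\chi_a=1$, or the $i$th and $j$th entries of $c_U(w)$ both vanish. In both cases $\chi_a\chi_b=\chi_b$. Adding the two versions of (13) for the ends $w,w'$ of an edge in the $b$ direction gives

$$b(w)b(c_U(w))+b(w')b(c_U(w'))\ge0.$$

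So the two values of $\chi_b$ on this edge have a nonnegative sum, and the average over the rectangle is nonnegative. If $|b(w)|>|a(w)|$, then $w_i$ and $-w_j$ have the sign of $b(w)$, and the same argument applies with $a$ and $b$ interchanged. The case $|a(w)|=|b(w)|$ has measure zero.

For part 4, $H$ takes the same value at the four corners, and (13) is strict because $H$ is strictly convex. Hence $\chi_a=\chi_b=1$ at every corner. □

Parts 1 and 2 are sharp for $p=2$, by Theorem 2 and Lemma 4. Part 3 covers independent components with different, possibly skewed, distributions. Part 4 shows that (1) holds exactly for independent, identically distributed, symmetric components and a strictly monotone link, although such a predictor is elliptical only when it is normal.

## 7 Discussion

The linearity condition has two effects in the theory of Artemiou and Li (2013): it determines the direction of the tendency, and it determines its size. Theorems 1 and 2 separate these. The size is the most favorable one possible. The direction survives for every predictor under a monotone link that is odd up to a constant, and for every centrally symmetric predictor under any monotone link. For arbitrary links the tendency can disappear or be reversed, but by Lemma 4 any reversal is slight when $p$ is large relative to $\lambda_1/\lambda_p$.

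In exchange for allowing an arbitrary shape, we have made two restrictions that are unnecessary under linearity. The link depends on $\beta$ and $\Sigma$ only through the standardization of the index, and an unstandardized index requires a unimodal spherical law for $V^\top\beta$. Our results also concern population correlations and one pair of components at a time. We have not determined whether, under the conditions of part 3 of Theorem 1, the first component is the most likely to be the best of all $p$, which is the form in which Li (2007) stated his conjecture for linear regression.
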